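# A Short Proof of Asymptotic Normality With Aggregate Time-Series Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Korovkin estimate a treatment effect by averaging a panel with data-driven weights and applying a time-series instrument to the averages. Their main theorem shows that this estimator is asymptotically unbiased and normal despite an unobserved aggregate confounder. We give a short proof based on one comparison of quadratic forms and one first-order condition. Its only probabilistic tools are Chebyshev's inequality and Lyapunov's central limit theorem. The proof needs four moments instead of sub-Gaussian tails and allows a wider range of penalties.

## 1 Introduction

A national shock can serve as an instrument for local policy. A leading example is Nakamura and Steinsson (2014), who use national military spending to measure state-level fiscal multipliers. This strategy can fail when the instrument moves together with another aggregate variable whose effect differs across states. Arkhangelsky and Korovkin (2019), henceforth AK, address this problem by learning weights that remove the confounder. The goal of this paper is to prove their main result, Theorem 2, by a short and elementary argument.

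The difficulty is a matter of rates. With $T$ periods, the objective that defines the weights has a minimum of order $\log T/T$. This bounds the remaining exposure to the confounder by $\sqrt{\log T/T}$. Asymptotic unbiasedness needs an exposure of order $o_p(T^{-1/2})$.

AK close this gap in three stages. They bound the exposure of deterministic oracle weights using convex duality, a singular value decomposition, and block inversion. They transfer this bound to the estimated weights through a perturbation inequality with five random error terms. They then control these terms with a sequence of sub-Gaussian concentration lemmas.

Our main contribution is to replace these stages with two observations. First, the ratio of the sample objective to its population version tends to one uniformly, so the weights converge by the Pythagorean identity. Second, the first-order condition of the *sample* problem, evaluated in a direction that AK's assumptions already provide, bounds the exposure directly. A sharp bound on the exposure of the oracle is never needed.

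AK's consistency and inference theorems follow in a few more lines. Two statements in their paper need correction. Their Assumption 3.6 is misprinted, and we use the version on which their proof relies. Their consistency theorem needs a nondegeneracy condition, which is automatic in the main theorem. We show by example that neither correction can be omitted.

The model, the estimator, the oracle weights, and the error decomposition below are due to AK, as is the insight that the exposure has the order of the penalty. We know of no earlier proof of the theorem other than theirs. Comparison with oracle weights is standard in the synthetic control literature (Arkhangelsky et al., 2021; Hirshberg, 2021), and Imbens and Viviano (2023) study related estimators with random time factors.

Our first observation adapts a known device. Relative approximation of a regularized Gram matrix is used for ridge regression by Hsu, Kakade, and Zhang (2014) and by Avron, Clarkson, and Woodruff (2017). The Pythagorean step is familiar from sketched least squares (Sarlós, 2006). We do not invoke any result from these papers or from AK.

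Section 2 describes the estimator and the idea of the proof. Section 3 states the assumptions and results, Section 4 gives two extensions, Section 5 contains the examples, and Section 6 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{op}$, and $\|\cdot\|_{HS}$ for the Euclidean, maximum, operator, and Hilbert–Schmidt norms. The relation $a\lesssim b$ means that $a/b$ is bounded, and $a\sim b$ means $a\lesssim b\lesssim a$. For a quadratic form $Q(x)$, the associated symmetric bilinear form is $Q(x,v)$.

## 2 Estimator

### 2.1 Original Construction

We observe an outcome $Y_{it}$, a treatment $W_{it}$, an instrument $Z_t$, and an exposure $D_i$, for $i\le n$ and $t\le T$. Fix $T_0<T$, put $T_1=T-T_0$, and choose a nonrandom $\zeta>0$. AK's weights $\omega^{rob}$ minimize

$$
\frac{\zeta^2\|\omega\|^2}{nT_0}+\sum_{(k,X)\in\{(y,Y),(w,W)\}}\frac{1}{T_0\hat\sigma_k^2}\min_{\psi_0,\psi_1}\sum_{t\le T_0}\Big(\frac1n\sum_{i\le n}\omega_iX_{it}-\psi_0-\psi_1Z_t\Big)^2
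$$

subject to $\frac1n\sum_i\omega_iD_i=1$ and $\sum_i\omega_i=0$. Here $\hat\sigma_k^2$ is the mean squared residual from regressing $X_{it}$, $t\le T_0$, on unit effects, time effects, and unit-specific slopes on $Z_t$. The estimator $\hat\tau_{rob}$ is the instrumental variables coefficient, with an intercept, for the weighted averages in periods $t>T_0$.

Matrix notation removes the normalizing constants. We use three windows of periods: $S=0$ for $t\le T_0$, $S=1$ for $t>T_0$, and $S=F$ for the full sample. For a window of length $m$:

- $Y_S$ and $W_S$ are the $m\times n$ data matrices, demeaned in both dimensions and divided by $\sqrt{mn}$.
- $z_S$ is the vector of the $Z_t$, demeaned and divided by $\sqrt m$.

Likewise, $d$ is the vector of the $D_i$, demeaned and divided by $\sqrt n$. Define

$$
\lambda=\frac{\zeta^2}{T_0},\qquad M=I-\frac{z_0z_0^\top}{\|z_0\|^2},\qquad R_y=MY_0,\qquad R_w=MW_0 .
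$$

Then $\hat\sigma_k=\|R_k\|_{HS}$, and $\hat x=\omega^{rob}/\sqrt n$ minimizes

$$
\hat Q(x)=\lambda\|x\|^2+\sum_{k\in\{y,w\}}\frac{\|R_kx\|^2}{\hat\sigma_k^2}\qquad\text{subject to } d^\top x=1. \tag{2.1}
$$

The zero-sum constraint holds automatically, because demeaning $x$ lowers its norm without changing $d^\top x$ or $R_kx$. Finally,

$$
\hat\tau_{rob}=\frac{z_1^\top Y_1\hat x}{z_1^\top W_1\hat x},\qquad \hat\tau_{TSLS}=\frac{z_F^\top Y_Fd}{z_F^\top W_Fd}, \tag{2.2}
$$

where $\hat\tau_{TSLS}$ is two-stage least squares with two-way fixed effects and instrument $D_iZ_t$.

### 2.2 Intuition

In the model below, $R_kx=ML_kx+g\,\phi_k^\top x$. The matrix $L_k$ is nonrandom, $g$ is the confounder after projecting out the instrument, and $\phi_k^\top x$ is the exposure to it. The minimum in (2.1) has order $\lambda$, so $R_k\hat x$ has norm $O_p(\sqrt\lambda)$.

Now suppose that a bounded direction $v$ changes the exposure and almost nothing else. Moving along $v$ adds a multiple of $g$ to the residual. The penalty and the constraint resist this move only at order $\lambda$. At the optimum, the component of $R_k\hat x$ along $g$ must therefore have order $\lambda$. Up to a negligible term, that component is proportional to the exposure.

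## 3 Theoretical Analysis

Assumptions and theorems carry the same numbers as in AK.

### 3.1 Causal Model

**Assumption 3.1** (Potential outcomes). *For a fixed $\tau$ and nonrandom coefficients,*

$$
Y_{it}=\alpha^y_{it}+\tau W_{it}+\theta^y_iH_t,\qquad W_{it}=\alpha^w_{it}+\pi_iZ_t+\theta^w_iH_t .
$$

**Assumption 3.2** (Exogenous variation). *For a fixed $\rho_{ag}\in(-1,1)$, the vectors $Z=(Z_t)_{t\le T}$ and $H=(H_t)_{t\le T}$ satisfy*

$$
Z=\eta_z\mathbf 1+\Lambda^z\nu^z,\qquad H=\eta_h\mathbf 1+\Lambda^h\Big(\rho_{ag}\nu^z+\sqrt{1-\rho_{ag}^2}\,\nu^h\Big).
$$

*The $2T$ entries of $\nu=(\nu^z,\nu^h)$ are independent, with mean zero, variance one, and uniformly bounded fourth moments. Each $\Lambda^k$ is nonrandom and lower triangular, with $\Lambda^k_{tt}\sim1$ and $|\Lambda^k_{ts}|\lesssim(t-s)^{-2}$ for $s<t$.*

We form $A_{k,S}$ from $\alpha^k_{it}$, $h_S$ from $H_t$, and $\theta_k$ from $\theta^k_i$ in the same way as $Y_S$, $z_S$, and $d$. We also set

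$$
\sigma_{z,S}^2=\mathbb E\|z_S\|^2,\qquad \sigma_{h,S}^2=\mathbb E\|h_S\|^2,\qquad \rho_S=\frac{\mathbb E[z_S^\top h_S]}{\sigma_{z,S}\sigma_{h,S}} .
$$

For zero-sum weights $\omega=\sqrt n\,x$, the vector $A_{k,S}x$ is AK's $\alpha^{(k)}(\omega)$ on window $S$, and $\theta_k^\top x=\frac1n\sum_i\omega_i\theta_i^k$.

### 3.2 Heterogeneity

**Assumption 3.3** (Linear exposures). *We have $\pi_i=\eta_0+\eta_\pi D_i$ for a fixed $\eta_\pi\ne0$.*

**Assumption 3.4** (Residual variation). *Some nonrandom $x^\star$ satisfies $d^\top x^\star=1$, $\|x^\star\|\lesssim1$, and*

$$
\sum_{k\in\{y,w\}}\Big[\|A_{k,0}x^\star\|^2+(\theta_k^\top x^\star)^2\Big]\lesssim\frac{\log n}{n}.
$$

**Assumption 3.5** (Asymptotic regime). *We have $n,T\to\infty$ with $T\lesssim n$, and for $k\in\{y,w\}$,*

$$
\|d\|\to\sigma_D>0,\quad \|\theta_k\|\to\sigma_{\theta,k}>0,\quad d^\top\theta_k\to\rho^k_{cs}\sigma_D\sigma_{\theta,k},\quad \frac1{nT}\sum_{i,t}(\alpha^k_{it})^2\lesssim1 .
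$$

**Assumption 3.6** (Sufficient heterogeneity). *For $k\in\{y,w\}$, with $-k$ the other index, some nonrandom $u_k$ satisfies $\theta_k^\top u_k=\|\theta_k\|$, $\|u_k\|\lesssim1$, and*

$$
\sum_{l\in\{y,w\}}\|A_{l,0}u_k\|^2+(\theta_{-k}^\top u_k)^2\lesssim\frac{\log n}{n}.
$$

These conditions follow from AK's assumptions as their proof uses them. That proof takes the bound on $\frac1n\sum_i(\alpha^k_{it})^2$ to be uniform in $t$, and we need only its average. AK also divide the terms in Assumptions 3.4 and 3.6 by population versions of $\hat\sigma_k^2$. These are bounded when computed from demeaned data, as in their appendix, so omitting them only weakens the assumptions.

The printed version of Assumption 3.6 has the index $k$ in place of $l$, and it divides that term by the number of periods a second time. AK's discussion of the assumption and their proof both use the version above. Example 1 shows that Theorem 2 is false if either misprint is kept.

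### 3.3 Statistical Properties

Throughout, the tuning parameters satisfy

$$
T_0/T\to\gamma\in(0,1),\qquad \log T_0\lesssim\zeta^2=o(\sqrt T).
$$

This includes AK's choice $\zeta^2\sim\log T_0$. Since $T\lesssim n$, it implies

$$
\frac{\log n}{n}\lesssim\lambda,\qquad T\lambda\to\infty,\qquad \lambda=o(T^{-1/2}). \tag{3.1}
$$

The reduced-form coefficients in the learning window are

$$
L_y=A_{y,0}+\tau A_{w,0},\qquad L_w=A_{w,0},\qquad \phi_y=\theta_y+\tau\theta_w,\qquad \phi_w=\theta_w .
$$

With $\kappa=(1-\rho_0^2)\sigma_{h,0}^2$, define

$$
G_k(x)=\|L_kx\|^2+\kappa(\phi_k^\top x)^2,\qquad s_k^2=\|L_k\|_{HS}^2+\kappa\|\phi_k\|^2,\qquad Q(x)=\lambda\|x\|^2+\sum_k\frac{G_k(x)}{s_k^2}.
$$

Let $x^\circ$ minimize $Q$ subject to $d^\top x=1$. The oracle weights $\omega^{det}=\sqrt n\,x^\circ$ are deterministic, and they sum to zero for the same reason as $\omega^{rob}$. The following condition keeps $s_y$ away from zero:

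$$
\|L_y\|_{HS}+\|\phi_y\|\gtrsim1. \tag{3.2}
$$

**Proposition 1** (Weights). *Suppose Assumptions 3.1–3.5 hold, and let $k\in\{y,w\}$.*

*(a) Under (3.2), $Q(x^\circ)\lesssim\lambda$ and $Q(\hat x-x^\circ)=o_p(\lambda)$. In particular, $\|x^\circ\|\lesssim1$, $\|\hat x-x^\circ\|=o_p(1)$, and $\theta_k^\top\hat x=O_p(\sqrt\lambda)$.*

*(b) Under Assumption 3.6, condition (3.2) holds and $\theta_k^\top\hat x=o_p(T^{-1/2})$.*

Part (a) is enough for consistency.

**Theorem 1** (Consistency). *Suppose Assumptions 3.1–3.5 hold. Under (3.2), $\hat\tau_{rob}=\tau+o_p(1)$. If the denominator below is bounded away from zero, then*

$$
\hat\tau_{TSLS}=\tau+\frac{\rho^y_{cs}\sigma_{\theta,y}\rho_F\sigma_{h,F}}{\rho^w_{cs}\sigma_{\theta,w}\rho_F\sigma_{h,F}+\eta_\pi\sigma_D\sigma_{z,F}}+o_p(1).
$$

AK do not list (3.2), but Example 2 shows that it cannot be dropped here. The main theorem needs no such addition. Let $\Lambda_1$ consist of the rows $t>T_0$ of $\Lambda^z$, and put

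$$
a=A_{y,1}x^\circ,\qquad \sigma_{n,T}=\|\Lambda_1^\top a\| .
$$

**Theorem 2** (Asymptotic behavior). *Suppose Assumptions 3.1–3.6 hold. Then $n^{-1/2}\|\omega^{rob}-\omega^{det}\|=o_p(1)$, and there are random variables $\xi_n$ such that*

$$
\sqrt{T_1}\,(\hat\tau_{rob}-\tau)=\frac{\sigma_{n,T}}{\eta_\pi\sigma_{z,1}^2}\,\xi_n+o_p(1),\qquad \mathbb E[\xi_n]=0,\quad \mathbb V[\xi_n]=1 .
$$

*If also $\|a\|_\infty/\|a\|\to0$, then $\xi_n$ converges in distribution to $\mathcal N(0,1)$.*

AK's proof of normality uses a lower bound on the singular values of $\Lambda_1$. Assumption 3.2 does not provide one, since it allows $Z_t=\nu^z_t-\nu^z_{t-1}$, and our proof does not use one. When such a bound holds, or when $\sigma_{n,T}\gtrsim1$, the theorem holds with $\xi_n=a^\top\Lambda_1\nu^z/\sigma_{n,T}$.

For inference, let $\hat a=(Y_1-\hat\tau_{rob}W_1)\hat x$ be the scaled residual of the aggregate regression, with the intercept removed. Given an estimator $\hat\Lambda_1$, set $\hat\sigma_{rob}=\|\hat\Lambda_1^\top\hat a\|/|z_1^\top W_1\hat x|$.

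**Theorem 3** (Inference). *Suppose all conditions of Theorem 2 hold, $\sigma_{n,T}\gtrsim1$, and $\|\hat\Lambda_1-\Lambda_1\|_{op}=o_p(1)$. Then $\sqrt{T_1}(\hat\tau_{rob}-\tau)/\hat\sigma_{rob}$ converges in distribution to $\mathcal N(0,1)$. Hence the usual confidence interval has its nominal coverage asymptotically.*

## 4 Extensions

### 4.1 Weaker Heterogeneity

The proof of Proposition 1(b) uses the bound displayed in Assumption 3.6 only through

$$
\|A_{l,0}u_k\|=o(1/\zeta),\qquad \theta_{-k}^\top u_k=o(1).
$$

Theorems 2 and 3 therefore hold under these weaker conditions. With AK's penalty, the bound $\log n/n$ in that assumption can be relaxed to $o(1/\log T)$.

### 4.2 Rates for the Weights

The three theorems need no further rates. AK's appendix does record some, namely $\theta_k^\top\hat x=O_p(\log T/T)$ and $\|\hat x-x^\circ\|=O_p(\sqrt{\log T/T})$. A short additional calculation recovers the first and improves the second.

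**Proposition 2** (Rates). *Under Assumptions 3.1–3.6, $\theta_k^\top\hat x=O_p(\lambda)$ and $\|\hat x-x^\circ\|=O_p(T^{-1/2})$.*

## 5 Examples

Both examples take $n=T$ divisible by four, $T_0=T/2$, $\zeta^2=\log T_0$, $\Lambda^z=\Lambda^h=I$, Gaussian $\nu$, $\rho_{ag}=1/2$, and $\pi_i=D_i$. Exposures and loadings have cross-sectional mean zero. The vectors $e_1,e_2,e_3$ are orthonormal and orthogonal to $\mathbf 1$, with $d=e_1$ and $\theta_y=e_2$. We set $\alpha^y_{it}=1$, so $A_{y,S}=0$.

**Example 1** (The misprints in Assumption 3.6). Let $\tau=0$, $\theta_w=e_3$, and $\beta=\sqrt{\log n/n}$. Let $\alpha^w_{it}=\pm\sqrt n\,(e_2-\beta e_1)_i$, with the plus sign exactly when $t\le T_0/2$. Assumptions 3.1–3.5 and (3.2) hold with $x^\star=e_1$.

For $u_y=e_2$ and $u_w=e_3$, the only nonzero term in Assumption 3.6 is $\|A_{w,0}u_y\|^2=1$. One misprint removes this term and the other divides it by $T_0$. The assumption is thus satisfied if either is kept.

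Here $x^\circ=e_1+re_2$, where $r$ minimizes $(1+\lambda)r^2+(r-\beta)^2/(1+\beta^2+\kappa)$. Since $\kappa\to3/4$, we get $r/\beta\to4/11$. Proposition 1(a) gives $\theta_y^\top\hat x=r+o_p(\beta)$, and (A.2) below gives $\hat\tau_{rob}-\tau=(2/11+o_p(1))\beta$. So $\sqrt{T_1}(\hat\tau_{rob}-\tau)$ diverges, although $\sigma_{n,T}=0$ for any deterministic weights.

**Example 2** (Consistency without (3.2)). Let $\tau=1$, $\alpha^w_{it}=1$, and $\theta_w=-e_2+(e_1+e_2)/n$. Assumptions 3.1–3.5 hold with $x^\star=e_1$, also under AK's normalization. Condition (3.2) fails because $L_y=0$ and $\phi_y=(e_1+e_2)/n$.

Now $\|R_kx\|^2/\hat\sigma_k^2=(\phi_k^\top x)^2/\|\phi_k\|^2$. Hence $\hat x=e_1+re_2$, where $r$ tends to $-1/3$, the minimizer of $(1+r)^2/2+r^2$. By (A.2), $\hat\tau_{rob}-\tau\to-1/7$ in probability.

## 6 Conclusion

AK's theorem rests on two properties of the penalty. It is large relative to $1/T$, so the sample and population objectives agree up to a factor tending to one. It is small relative to $1/\sqrt T$, so the first-order condition leaves a negligible exposure to the confounder. Both conclusions follow from variance calculations.

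## References

Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111(12), 4088–4118.

Arkhangelsky, D., and V. Korovkin (2019). On policy evaluation with aggregate time-series instruments. arXiv:1905.13660. Numbering refers to the revised version with this title.

Avron, H., K. L. Clarkson, and D. P. Woodruff (2017). Sharper bounds for regularized data fitting. *APPROX/RANDOM*. arXiv:1611.03225.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Hsu, D., S. M. Kakade, and T. Zhang (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics* 14, 569–600.

Imbens, G. W., and D. Viviano (2023). Identification and inference for synthetic controls with confounding. arXiv:2312.00955.

Nakamura, E., and J. Steinsson (2014). Fiscal stimulus in a monetary union: Evidence from US regions. *American Economic Review* 104(3), 753–792.

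Sarlós, T. (2006). Improved approximation algorithms for large matrices via random projections. *FOCS*, 143–152.

## Appendix A: Proofs

Part I derives the theorems from Proposition 1, and Part II proves that proposition. Part III proves Proposition 2 and is not used elsewhere. Assumption 3.5 bounds $\|A_{k,S}\|_{HS}$, $\|L_k\|_{HS}$, $\|\theta_k\|$, $\|\phi_k\|$, and $\|d\|$, and we use these bounds without comment.

### A.1 Part I

#### A.1.1 Technical Lemma

**Lemma A.1.** *Under Assumption 3.2, the following hold for each window $S$.*

*(a) For a nonrandom matrix or vector $A$, both $\|A^\top z_S\|$ and $\|A^\top h_S\|$ are $O_p(\|A\|_{HS}/\sqrt T)$.*

*(b) Each of $\|z_S\|^2$, $\|h_S\|^2$, and $z_S^\top h_S$ differs from its mean by $O_p(T^{-1/2})$.*

*(c) We have $\sigma_{z,S}\sim1$, $\sigma_{h,S}\sim1$, and $|\rho_S|\le|\rho_{ag}|$. In particular, $\kappa\sim1$.*

*Proof.* The absolute row and column sums of $\Lambda^k$ are bounded. The squared operator norm is at most the largest row sum times the largest column sum, so $\|\Lambda^k\|_{op}\lesssim1$.

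Let $m\sim T$ be the length of $S$, let $C=I-\mathbf 1\mathbf 1^\top/m$, and let $\Lambda^k_S$ consist of the rows of $\Lambda^k$ in $S$. Put $B_k=m^{-1/2}C\Lambda^k_S$. Then $z_S=\Gamma_z\nu$ and $h_S=\Gamma_h\nu$, where

$$
\Gamma_z=[\,B_z,\ 0\,],\qquad \Gamma_h=\Big[\,\rho_{ag}B_h,\ \sqrt{1-\rho_{ag}^2}\,B_h\Big],\qquad \|\Gamma_k\|_{op}^2\lesssim1/T .
$$

(a) We have $\mathbb E\|A^\top\Gamma_k\nu\|^2=\|A^\top\Gamma_k\|_{HS}^2\lesssim\|A\|_{HS}^2/T$. Apply Chebyshev's inequality.

(b) Each quantity equals $\nu^\top P\nu$ for a symmetric $2T\times2T$ matrix with $\|P\|_{op}\lesssim1/T$. Its variance is

$$
\sum_jP_{jj}^2\,\mathbb V[\nu_j^2]+2\sum_{j\ne l}P_{jl}^2\lesssim\|P\|_{HS}^2\le2T\|P\|_{op}^2\lesssim1/T .
$$

(c) We have $\sigma_{k,S}^2=\|B_k\|_{HS}^2\le\|\Lambda^k\|_{op}^2$. Since $I-C$ is a rank-one projection and $\Lambda^k_{tt}\sim1$, also $\sigma_{k,S}^2\ge(\|\Lambda^k_S\|_{HS}^2-\|\Lambda^k\|_{op}^2)/m\gtrsim1$. Finally, $\mathbb E[z_S^\top h_S]=\rho_{ag}\operatorname{tr}(B_z^\top B_h)$, so Cauchy–Schwarz gives $|\rho_S|\le|\rho_{ag}|$. ∎

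#### A.1.2 Theorems in the Main Text

**Proof of Theorem 1.** Assumptions 3.1 and 3.3 give

$$
Y_S-\tau W_S=A_{y,S}+h_S\theta_y^\top,\qquad W_S=A_{w,S}+\eta_\pi z_Sd^\top+h_S\theta_w^\top . \tag{A.1}
$$

Let $x$ be any vector, possibly random, with $d^\top x=1$ and $\|x\|=O_p(1)$. By Lemma A.1(a), $|z_S^\top A_{k,S}x|\le\|A_{k,S}^\top z_S\|\,\|x\|=O_p(T^{-1/2})$. Together with Lemma A.1(b), this gives

$$
\frac{z_S^\top Y_Sx}{z_S^\top W_Sx}-\tau=\frac{\rho_S\sigma_{z,S}\sigma_{h,S}\,\theta_y^\top x+O_p(T^{-1/2})}{\eta_\pi\sigma_{z,S}^2+\rho_S\sigma_{z,S}\sigma_{h,S}\,\theta_w^\top x+O_p(T^{-1/2})}, \tag{A.2}
$$

where the denominator on the right equals $z_S^\top W_Sx$. For $\hat\tau_{rob}$, take $S=1$ and $x=\hat x$, and apply Proposition 1(a). For $\hat\tau_{TSLS}$, take $S=F$ and $x=d/\|d\|^2$, for which $\theta_k^\top x\to\rho^k_{cs}\sigma_{\theta,k}/\sigma_D$. ∎

**Proof of Theorem 2.** Proposition 1 gives the convergence of the weights. It also shows that the denominator in (A.2) is $z_1^\top W_1\hat x=\eta_\pi\sigma_{z,1}^2+o_p(1)$. By (A.1), the numerator is exactly

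$$
z_1^\top a+(A_{y,1}^\top z_1)^\top(\hat x-x^\circ)+(z_1^\top h_1)\,\theta_y^\top\hat x .
$$

The second term is $O_p(T^{-1/2})\,o_p(1)$, and the third is $O_p(1)\,o_p(T^{-1/2})$. The entries of $a$ sum to zero, so $\sqrt{T_1}\,z_1^\top a=c^\top\nu^z$ with $c=\Lambda_1^\top a$. Since $\sigma_{n,T}=\|c\|\lesssim\|a\|\lesssim1$, we obtain

$$
\sqrt{T_1}\,(\hat\tau_{rob}-\tau)=\frac{c^\top\nu^z}{\eta_\pi\sigma_{z,1}^2}+o_p(1).
$$

This is the claimed expansion with $\xi_n=\ell^\top\nu^z$, where $\ell=c/\|c\|$, or any unit vector if $c=0$.

For unit vectors $\ell$ with $\|\ell\|_\infty\to0$, we have $\sum_t\ell_t^4\,\mathbb E[(\nu^z_t)^4]\lesssim\|\ell\|_\infty^2\to0$. Lyapunov's theorem then shows that $\ell^\top\nu^z$ is asymptotically standard normal. The column sums of $\Lambda^z$ give $\|c\|_\infty\lesssim\|a\|_\infty$. So $\xi_n$ is asymptotically standard normal whenever $\|a\|_\infty=o(\sigma_{n,T})$.

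Suppose only that $\|a\|_\infty/\|a\|\to0$, so that $r_n=\|a\|_\infty^{1/2}\to0$. When $\|c\|>r_n$, keep $\ell=c/\|c\|$, which satisfies $\|\ell\|_\infty\lesssim r_n$. When $\|c\|\le r_n$, take $\ell=\mathbf 1/\sqrt T$ instead. The expansion still holds, because in this case both $c^\top\nu^z$ and $\sigma_{n,T}\xi_n$ are $O_p(r_n)$. Now $\|\ell\|_\infty\to0$ along the whole sequence. ∎

**Proof of Theorem 3.** By (A.1),

$$
\hat a-a=A_{y,1}(\hat x-x^\circ)+h_1\theta_y^\top\hat x-(\hat\tau_{rob}-\tau)W_1\hat x .
$$

Each term has norm $o_p(1)$, since $\|h_1\|$ and $\|W_1\hat x\|$ are $O_p(1)$. Hence $\|\hat\Lambda_1^\top\hat a\|=\sigma_{n,T}+o_p(1)$ and $\hat\sigma_{rob}=\sigma_{n,T}/(|\eta_\pi|\sigma_{z,1}^2)+o_p(1)$. As $\sigma_{n,T}\gtrsim1$, the claim follows from Theorem 2 and Slutsky's lemma. ∎

### A.2 Part II

Put $g=Mh_0=h_0-z_0\,(z_0^\top h_0)/\|z_0\|^2$. Since $Mz_0=0$, (A.1) gives

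$$
R_k=ML_k+g\phi_k^\top .
$$

The coefficient of $z_0$ in $g$ is $O_p(1)$, so Lemma A.1(a) also holds for $g$. Also $\|g\|^2=\|h_0\|^2-(z_0^\top h_0)^2/\|z_0\|^2$. With $p_k=L_k^\top z_0/\|z_0\|$ and $q_k=L_k^\top g$, the lemma therefore shows that

$$
\|p_k\|,\qquad \|q_k\|,\qquad \|g\|^2-\kappa\qquad\text{are all }O_p(T^{-1/2}). \tag{A.3}
$$

#### A.2.1 Oracle Bound

**Proof of Proposition 1(a).** Condition (3.2) and Assumption 3.5 give $s_k\sim1$. Assumption 3.4 and (3.1) then give $Q(x^\circ)\le Q(x^\star)\lesssim\lambda$.

Expanding the square and using $Mg=g$, we find

$$
\Delta_k(x):=\|R_kx\|^2-G_k(x)=-(p_k^\top x)^2+2(q_k^\top x)(\phi_k^\top x)+(\|g\|^2-\kappa)(\phi_k^\top x)^2. \tag{A.4}
$$

Summing over an orthonormal basis gives

$$
\hat\sigma_k^2-s_k^2=-\|p_k\|^2+2q_k^\top\phi_k+(\|g\|^2-\kappa)\|\phi_k\|^2=O_p(T^{-1/2}).
$$

By the definitions of the two objectives,

$$
\hat Q-Q=\sum_k\Big[(\hat\sigma_k^{-2}-s_k^{-2})\,G_k+\hat\sigma_k^{-2}\Delta_k\Big]. \tag{A.5}
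$$

If $Q(x)=1$, then $\|x\|\le\lambda^{-1/2}$, $G_k(x)\lesssim1$, and $|\phi_k^\top x|\lesssim1$. So (A.3)–(A.5) and $T\lambda\to\infty$ imply

$$
\varepsilon:=\sup_{Q(x)=1}|\hat Q(x)-Q(x)|=O_p\Big(\frac1{T\lambda}+\frac1{\sqrt{T\lambda}}+\frac1{\sqrt T}\Big)=o_p(1).
$$

By homogeneity and the optimality of $\hat x$,

$$
(1-\varepsilon)Q(\hat x)\le\hat Q(\hat x)\le\hat Q(x^\circ)\le(1+\varepsilon)Q(x^\circ). \tag{A.6}
$$

Since $d^\top(\hat x-x^\circ)=0$, the optimality of $x^\circ$ gives $Q(x^\circ,\hat x-x^\circ)=0$. Hence, on the event $\varepsilon<1$,

$$
Q(\hat x-x^\circ)=Q(\hat x)-Q(x^\circ)\le\frac{2\varepsilon}{1-\varepsilon}\,Q(x^\circ)=o_p(\lambda).
$$

The remaining claims follow from $\lambda\|x\|^2\le Q(x)$ and $(\phi_k^\top x)^2\lesssim Q(x)$, because $\theta_y=\phi_y-\tau\phi_w$ and $\theta_w=\phi_w$. ∎

#### A.2.2 Balancing Bound

**Proof of Proposition 1(b).** Order the indices as $(y,w)$. By Assumptions 3.5 and 3.6,

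$$
J:=(\phi_l^\top u_k)_{l,k}\longrightarrow\begin{pmatrix}\sigma_{\theta,y}&\tau\sigma_{\theta,w}\\0&\sigma_{\theta,w}\end{pmatrix}.
$$

The limit is invertible, so for large $n$ we can define $[v_y,v_w]=[u_y,u_w]J^{-1}$. These vectors satisfy

$$
\phi_l^\top v_k=\mathbf 1\{l=k\},\qquad \|v_k\|\lesssim1,\qquad b:=\max_{l,k}\|L_lv_k\|\lesssim\sqrt\lambda=o(1/\zeta).
$$

In particular $\|\phi_y\|\ge1/\|v_y\|\gtrsim1$. So (3.2) holds and part (a) applies. By (A.6), $\hat Q(\hat x)=O_p(\lambda)$, and therefore $\|R_l\hat x\|=O_p(\sqrt\lambda)$.

The direction $v_k-(d^\top v_k)\hat x$ is orthogonal to $d$. The first-order condition for (2.1) in this direction reads

$$
\hat Q(\hat x,v_k)=\hat Q(\hat x)\,d^\top v_k .
$$

Substituting $R_lv_k=ML_lv_k+\mathbf 1\{l=k\}\,g$ and rearranging, we get

$$
\frac{g^\top R_k\hat x}{\hat\sigma_k^2}=\hat Q(\hat x)\,d^\top v_k-\lambda\,\hat x^\top v_k-\sum_l\frac{(ML_lv_k)^\top R_l\hat x}{\hat\sigma_l^2}=O_p(\lambda+b\sqrt\lambda)=o_p(T^{-1/2}). \tag{A.7}
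$$

Since $g^\top R_k=q_k^\top+\|g\|^2\phi_k^\top$,

$$
\|g\|^2\,\phi_k^\top\hat x=g^\top R_k\hat x-g^\top L_kx^\circ-q_k^\top(\hat x-x^\circ).
$$

The first term on the right is $o_p(T^{-1/2})$ by (A.7). The second is $O_p(\sqrt{\lambda/T})$ by Lemma A.1(a), because $L_kx^\circ$ is nonrandom with norm $O(\sqrt\lambda)$. The third is $o_p(T^{-1/2})$ by (A.3) and part (a). As $\|g\|^2=\kappa+o_p(1)$ and $\kappa\sim1$, we conclude that $\phi_k^\top\hat x=o_p(T^{-1/2})$ for both $k$. The same bound follows for $\theta_k^\top\hat x$. ∎

### A.3 Part III

**Proof of Proposition 2.** The population first-order condition $Q(x^\circ,v_k)=Q(x^\circ)\,d^\top v_k$ gives

$$
\frac{\kappa\,\phi_k^\top x^\circ}{s_k^2}=Q(x^\circ)\,d^\top v_k-\lambda\,v_k^\top x^\circ-\sum_l\frac{(L_lv_k)^\top L_lx^\circ}{s_l^2}=O(\lambda).
$$

Put $\delta=\hat x-x^\circ$ and $N=Q(\delta)^{1/2}$. As in AK's oracle bound, we combine the optimality conditions $\hat Q(\hat x,\delta)=Q(x^\circ,\delta)=0$. They yield

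$$
(1-\varepsilon)N^2\le\hat Q(\delta)=(Q-\hat Q)(x^\circ,\delta).
$$

Expand the right side using the bilinear versions of (A.4) and (A.5). The factors that appear satisfy

$$
\begin{gathered}
|G_k(x^\circ,\delta)|\lesssim\sqrt\lambda\,N,\qquad |p_k^\top x^\circ|+|q_k^\top x^\circ|=O_p(\sqrt{\lambda/T}),\qquad |\phi_k^\top x^\circ|\lesssim\lambda,\\
|p_k^\top\delta|\le\|L_k\delta\|\lesssim N,\qquad |\phi_k^\top\delta|\lesssim N,\qquad |q_k^\top\delta|\le\|q_k\|\,N/\sqrt\lambda .
\end{gathered}
$$

By (A.3) and $\hat\sigma_k^2-s_k^2=O_p(T^{-1/2})$, every term is at most $O_p(\sqrt{\lambda/T})\,N$. Thus $N=O_p(\sqrt{\lambda/T})$. It follows that $\|\delta\|\le N/\sqrt\lambda=O_p(T^{-1/2})$ and $|\phi_k^\top\hat x|\lesssim\lambda+N=O_p(\lambda)$. The same bound holds for $\theta_k^\top\hat x$. ∎
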